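# Can Decompositions Vary Across the Search Space in High Dimensional Bayesian Optimisation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive decompositions help Bayesian optimisation (BO) scale to high dimensions, but their guarantees require one decomposition to hold on the entire search space. We study black-boxes that are only *locally* decomposable: each point has its own dependency graph, chosen by an adversary. Our main result is a local-to-global theorem. If no local graph has a clique of more than $k$ vertices, then the black-box is globally a sum of components whose size is bounded in terms of $k$ alone. The theorem covers continuous, ordinal and categorical variables and needs no smoothness. It implies that a subgraph-closed class of local graphs permits regret polynomial in the dimension $d$ exactly when its cliques are bounded, and that a data-independent model then suffices. We also quantify the price of variation on discrete domains. For local graphs of maximum degree $k$, the minimax regret at long horizons is $d^{\Theta(k^2)}\sqrt T$ up to logarithms, against $d^{O(k)}\sqrt T$ for a fixed unknown graph. For bounded local treewidth, uniformly random queries match the simple regret rate of a known decomposition up to a factor $\sqrt{\log d}$. Along the way, we prove a second-order strengthening of Huang's sensitivity theorem.

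## 1. Introduction

Decomposition methods model a black-box as a sum of low-dimensional components. These may be disjoint groups of variables (Kandasamy et al., 2015), the cliques of a graph (Rolland et al., 2018) or the edges of a tree (Han et al., 2021). In each case, a single graph records which variables interact.

Ziomek & Bou-Ammar (2023) observed that this graph can look different in different regions, so that a learner which infers it from local data may be misled. They called for algorithms that let the decomposition vary across the search space, and proposed RDUCB, which draws a fresh random tree in every round. Their analysis, however, still assumes one global decomposition. Their regret bound also grows with the accumulated model mismatch, which is linear in the horizon in the worst case.

The question behind their work therefore remains. *If a function decomposes near every point, but differently from point to point, does it escape the curse of dimensionality?* Existing theory does not say, because the union of the local graphs can be complete.

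**Contributions:** We show that the answer is yes, for every class of local graphs with bounded cliques. The reason is structural: such functions have a global decomposition into components of bounded size (Theorem 4.1). The Hammersley–Clifford theorem gives this conclusion when the *union* of the local graphs has bounded cliques. We need the hypothesis only for each graph separately. A second-order sensitivity theorem (Theorem 4.2) gives bounds that are tight up to constants for graphs with small degree or few edges.

We then derive the consequences for optimisation. A data-independent model achieves sublinear regret with polynomial dependence on $d$ (Corollary 5.1). Variation can square the exponent of $d$ in the cumulative regret (Theorem 5.2). For bounded treewidth, it leaves the exponent in the simple regret unchanged (Theorem 5.3). These results concern the number of queries, and efficient computation is impossible in general unless P = NP (Proposition 5.4).

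## 2. Background

### 2.1. Bayesian Optimisation

We maximise $f:\mathcal X\to[0,1]$ over $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, with $d\ge2$. In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. The simple regret of a final recommendation $\hat x$ is $r_T=\max f-f(\hat x)$. An adversary picks $f$ from a given class, and the *minimax* regret is the best worst-case expected regret. Our structural results allow arbitrary real values of $f$.

We use one published algorithmic guarantee. If $\mathcal X$ is finite and $f$ lies in a known linear space of dimension at most $p$, then phased elimination achieves
$$\mathbb E R_T\le C\sqrt{pT\log(|\mathcal X|T)}\tag{1}$$
for a universal constant $C$ (Lattimore et al., 2020).

### 2.2. Global and Local Decompositions

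**Definition 2.1.** A *decomposition* of $f$ is a family $g$ of subsets of $[d]$ such that $f(x)=\sum_{c\in g}f_c(x_c)$ for some functions $f_c$. The *order* $\operatorname{ord}(f)$ is the least $D$ for which $f$ has a decomposition into sets of size at most $D$.

To define locality, we make each $\mathcal X_i$ the vertex set of a connected graph, whose edges we call *moves*. A categorical variable may move to any value and an ordinal variable to an adjacent value. A variable in $[0,1]$ may move by at most $\rho$, for any chosen $\rho>0$.

**Definition 2.2.** The *local graph* $G_x(f)$ has vertex set $[d]$. It contains the edge $ij$ if there are moves $x_i\to a$ and $x_j\to b$ with
$$f(x^{i\to a,\,j\to b})-f(x^{i\to a})-f(x^{j\to b})+f(x)\neq0.\tag{2}$$
The *global graph* is $G(f)=\bigcup_xG_x(f)$.

If $f$ agrees within two moves of $x$ with a sum over the cliques of a graph $H$, then $G_x(f)\subseteq H$. Our results therefore also cover notions of local decomposability that use larger neighbourhoods.

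A graph is *$k$-degenerate* if each of its subgraphs has a vertex of degree at most $k$. This includes all graphs of treewidth at most $k$, the usual setting for message passing.

**Differences on the Cube:** For $x\in\{0,1\}^n$, we write $x^j$ and $x^W$ for $x$ with coordinate $j$, or all coordinates in $W$, flipped. For $h:\{0,1\}^n\to\mathbb R$, set
$$\partial_jh(x)=h(x^{j\to1})-h(x^{j\to0}),\qquad \partial_S=\prod_{j\in S}\partial_j.$$
Thus $ij\in G_x(h)$ exactly when $\partial_{ij}h(x)\ne0$. We say that $h$ has *full degree* if the constant $\partial_{[n]}h$ is nonzero.

## 3. Decompositions That Vary

### 3.1. Challenges to a Global Model

Two examples show how much the local and global pictures can differ.

**Example 3.1 (local matchings, any global graph).** Let $H$ be any graph on $[d]$, with a proper edge colouring $\tau_{ij}\in[m]$. For ordinal variables in $\{0,\dots,2m-1\}$, put
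$$f_H(x)=\sum_{ij\in H}\big|\mathbf 1[x_i\ge2\tau_{ij}-1]-\mathbf 1[x_j\ge2\tau_{ij}-1]\big|.$$
The moves from a given value cross only one of the $m$ thresholds. Every local graph is therefore a matching, although $G(f_H)=H$.

**Example 3.2 (sparse local graphs, full order).** Split $m^2$ bits into $m$ blocks of size $m$. Let $f$ be the classical AND–OR function, which equals $1$ when every block contains a $1$. It has order $m^2$. Its local graph depends on the number of all-zero blocks:

- With three or more, there are no edges.
- With two, all edges run between those two blocks.
- With one, each edge lies inside that block or joins it to the sole $1$ of another block.
- With none, each edge joins the sole $1$s of two blocks, or lies inside a block and covers all its $1$s.

Every local graph thus has maximum degree at most $2m$ and at most $2m^2$ edges.

### 3.2. What Could Go Wrong?

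Example 3.2 shows that global components can be much larger than any local clique. If this gap could grow with $d$, an adversary might hide a narrow peak in a function that looks simple everywhere.

For infinitely differentiable functions on $[0,1]^d$ this is easily excluded. Wherever a mixed derivative in a set of variables is nonzero, their pairwise mixed derivatives are all nonzero on a dense open subset. That argument is unavailable for discrete or mixed variables and for non-smooth objectives, and Example 3.2 shows that its conclusion can fail.

## 4. From Local to Global Decompositions

Our main theorem shows that the gap never depends on the dimension.

**Theorem 4.1.** *For every $k\ge1$ there is a number $D(k)\le 2^{2^{2^{O(k)}}}$ such that the following hold for every $d$, every domain $\mathcal X$ as above and every $f:\mathcal X\to\mathbb R$.*

| | If every $G_x(f)$ … | then $\operatorname{ord}(f)$ is at most |
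|---|---|---|
| (a) | has clique number at most $k$ | $D(k)$ |
| (b) | is triangle-free (e.g., a forest) | $2$ |
| (c) | is $k$-degenerate | $2^{O(k^2)}$ |
| (d) | has maximum degree at most $k$ | $k^2+1$ |
| (e) | has at most $E\ge1$ edges | $2E$ |

*Proof (Sketch).* Appendices A.1, A.3 and A.4 give the full proof. For (a), we show that a function of very high order has a point at which all mixed differences in some $k+1$ variables are nonzero, adding one variable at a time. The sensitivity theorem supplies many candidates for the next variable. Since local cliques are small, we can flip a long sequence of candidates without changing one another's effects. Each required difference changes monotonically along this walk, so at some step none of them vanishes. ∎

Example 3.2 shows that (d) and (e) are tight up to constant factors and that $D(k)=\Omega(k^2)$. Parts (d) and (e) follow from the next result, proven in Appendix A.2.

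**Theorem 4.2 (second-order sensitivity).** *Let $h:\{0,1\}^n\to\mathbb R$ have full degree, and partition $[n]$ into nonempty sets $I$ and $J$. Then some $G_x(h)$ has at least $\sqrt{|I||J|}$ edges between $I$ and $J$.*

A product of two AND–OR functions attains this bound whenever $|I|$ and $|J|$ are squares. Applying the theorem to $x_0h(x)$ with $I=\{0\}$ recovers the theorem of Huang (2019) in its real-valued form:
$$h\text{ has full degree}\ \Longrightarrow\ \max_x\,|\{j:\partial_jh(x)\ne0\}|\ge\sqrt n.\tag{3}$$

Theorem 4.1 also tolerates weak interactions outside the local graphs, as we show in Appendix A.5.

**Proposition 4.3.** *Let all variables be categorical. Suppose that each $x$ has a graph $H_x$ of clique number at most $k$ such that the differences in (2) have absolute value at most $\eta$ for all $ij\notin H_x$. Then $f$ is within $C_kd^{D(k)+1}\eta$, in the supremum norm, of a function of order at most $D(k)$.*

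## 5. Optimisation Without a Fixed Decomposition

### 5.1. Analysing Cumulative Regret

Theorem 4.1 identifies exactly which local structures remove the curse of dimensionality. Appendix A.6 gives the calculation.

**Corollary 5.1.** *Let $\mathcal H$ be a class of graphs closed under isomorphism and subgraphs. Consider the functions $f:\mathcal X\to[0,1]$ with $G_x(f)\in\mathcal H$ for all $x$.*

1. *Suppose that $\mathcal H$ has bounded clique number, and let $D$ be the order bound from Theorem 4.1. On $[q]^d$, the minimax regret is $O\big(\sqrt{(dq)^DT(d\log q+\log T)}\big)$. On $[0,1]^d$, for functions that are $1$-Lipschitz in $\ell_\infty$, it is $\tilde O_D\big((dT)^{1-1/(D+2)}\big)$.*
2. *Otherwise, the minimax regret on $[q]^d$, with $q\ge2$, is $\Omega\big(\min\{T,\sqrt{q^dT}\}\big)$.*

For example, a Lipschitz function with an arbitrarily varying tree decomposition can be optimised with regret $\tilde O((dT)^{3/4})$, however small the locality radius $\rho$ is.

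**On Random Decompositions:** The model behind part 1 is data-independent. On a finite domain, let $\mathsf k^g$ be the additive kernel of a decomposition $g$, with strictly positive definite component kernels. Draw $g$ at random from components of size $\min\{D,d\}$, each appearing with positive probability. The reproducing kernel Hilbert space of the *average* kernel $\mathbb E_g\mathsf k^g$ consists exactly of the functions of order at most $D$. By Theorem 4.1, this kernel has zero mismatch on every admissible black-box.

The enlarged components raise the exponent of $d$. The next theorem shows that no algorithm can avoid this.

**Theorem 5.2.** *Let $k\ge14$, $\ell=\lfloor(k-2)/12\rfloor$, $d\ge9\ell^2$ and $K=(\lfloor d/(3\ell^2)\rfloor-1)^{\ell^2}$. Let $\mathfrak R_T$ be the minimax regret over functions $\{0,1\}^d\to[0,1]$ whose local graphs have maximum degree at most $k$. For $T\ge16d^2K^3$,*
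$$\tfrac1{16}\sqrt{KT}\ \le\ \mathfrak R_T\ \le\ C\sqrt{(2d)^{k^2+1}\,T\,(d+\log T)}.$$
*If the global graph has maximum degree at most $k$, the upper bound holds with $k+1$ in place of $k^2+1$, even when that graph is unknown.*

*Proof (Sketch).* Appendix A.7 gives the full proof. We build a path-structured function with $K$ tied maximisers. A perturbation with local degrees $O(\ell)$ can raise any one of them while leaving the others unchanged. The learner then faces a $K$-armed bandit. ∎

### 5.2. Simple Regret with Random Queries

When only the final recommendation matters, variation does not change the exponent of $d$. Consider the following procedure on $[q]^d$.

**Algorithm 1** (inputs: budget $T$ and an integer $\kappa$)

1. Query $T$ independent uniformly random points.
2. Fit $\hat f$ by least squares over all functions that are sums over the cliques of some $\kappa$-degenerate graph.
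3. Recommend a maximiser of $\hat f$.

**Theorem 5.3.** *Fix $k\ge1$ and $q\ge2$. Let $D\ge2$ be the bound in Theorem 4.1(c), and put $\kappa=2kq^D$. If all local graphs of $f:[q]^d\to[0,1]$ are $k$-degenerate, then $G(f)$ is $\kappa$-degenerate, and Algorithm 1 achieves*
$$\mathbb E r_T\le C_{k,q}\,d\sqrt{\log d/T}.$$
*Every algorithm has $\mathbb E r_T\ge\frac14\min\{1,d/\sqrt T\}$ on some such $f$, even if it is told that $f$ has order at most one.*

The proof is in Appendix A.8. The final result, proven in Appendix A.9, shows that the computational advantage of trees is lost once they vary.

**Proposition 5.4.** *It is NP-hard to maximise an explicitly given function of order two on the ordinal domain $\{0,\dots,7\}^d$, even if every local graph is a matching.*

## 6. Related Work

**Additive methods** with regret guarantees assume a global decomposition (Kandasamy et al., 2015; Mutný & Krause, 2018; Bardou et al., 2023). Wang et al. (2018) fit additive models in the cells of a random partition, an algorithmic precursor of our setting. We take the question, and the emphasis on data-independent models, from Ziomek & Bou-Ammar (2023). We know of no earlier regret characterisation under local decomposability alone.

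**Misspecified bandits** (Bogunovic & Krause, 2021; Maran & Szepesvári, 2026) quantify the cost of a model that does not contain $f$. Theorem 4.1 supplies a model of polynomial size that does contain it.

**Graphical models** relate a global graph to a factorisation through the theorem of Hammersley & Clifford (1971). Lemma A.1 adapts its Möbius inversion proof (Grimmett, 1973). For a positive distribution $\pi$ on categorical variables, the non-edges of $G_x(\log\pi)$ are context-specific independences in the sense of Boutilier et al. (1996). Edera et al. (2013) apply Hammersley–Clifford within each context, but do not bound the order of the joint factorisation in terms of local cliques. Theorem 4.1(a) gives such a bound.

**Sensitivity** of Boolean functions was conjectured to control their degree polynomially (Nisan & Szegedy, 1994), and Huang (2019) proved this. Part (d) of Theorem 4.1 also follows directly from his theorem. Theorem 4.2 uses his signed matrix, written as a sum of anticommuting operators (cf. Karasev, 2019). We combine it with a winding number of the kind used for almost commuting matrices (Exel & Loring, 1989).

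Several other steps have classical antecedents. Our monotone walk resembles the argument of Erdős (1945). Moving a witness into a small Hamming ball parallels Gopalan et al. (2016). The averaging step in Theorem 5.3 follows the pattern of Simon (1983), and the perturbation in Theorem 5.2 is modelled on Rubinstein (1995).

## 7. Discussion & Future Work

Decompositions may vary arbitrarily across the search space without bringing back the statistical curse of dimensionality, provided that local cliques stay bounded. The learner never needs to know which graph holds where.

Our general bounds are free of $d$ but very large in $k$, as is the constant in Theorem 5.3. We have only a quadratic lower bound on $D(k)$, and we have not determined whether parts (a) and (c) of Theorem 4.1 admit polynomial bounds. Our results also give no guarantee for RDUCB itself. In view of Proposition 5.4, a natural next step is to find restrictions on the variation under which message passing remains efficient.

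## A. Proofs of Theoretical Results

### A.1. Reduction to the Cube

Fix $z\in\mathcal X$. Möbius inversion gives
$$f(x)=\sum_{c\subseteq[d]}f_c(x_c),\qquad f_c(x_c)=\sum_{S\subseteq c}(-1)^{|c\setminus S|}f(x_S,z_{[d]\setminus S}).\tag{4}$$
An alternating sum over the variables in $c$ annihilates every function that ignores one of them. Hence $\operatorname{ord}(f)\le D$ if and only if $f_c\equiv0$ whenever $|c|>D$.

**Lemma A.1.** *If $f_c\not\equiv0$, there is a full-degree function on $\{0,1\}^c$ each of whose local graphs is a subgraph of a local graph of $f$. Moreover, $c$ is a clique of $G(f)$.*

*Proof.* Choose $x$ with $f_c(x_c)\ne0$. For each $i\in c$, join $z_i$ to $x_i$ by a finite path of moves. Telescoping in every coordinate writes $f_c(x_c)$ as a sum of alternating sums of $f$ over boxes $\prod_{i\in c}\{a_i,b_i\}\times\{z_{[d]\setminus c}\}$, where each $a_i\to b_i$ is a move. One of these alternating sums is nonzero, and we restrict $f$ to that box.

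For distinct $i,j\in c$, this alternating sum is a signed sum of differences of the form (2). One of them is nonzero, so $ij\in G(f)$. ∎

All hypotheses of Theorem 4.1 pass to subgraphs. It therefore suffices to bound $n$ for a full-degree $h:\{0,1\}^n\to\mathbb R$ that satisfies them.

### A.2. Proof of Theorem 4.2

We may assume that $h$ is integer-valued. Indeed, choose a $\mathbb Q$-linear map from the rational span of its values to $\mathbb Q$ that does not annihilate $\partial_{[n]}h$. Composing $h$ with this map and clearing denominators preserves full degree and can only delete edges.

On $\mathbb C^{\{0,1\}^n}$, define $\gamma_ie_x=(-1)^{x_1+\dots+x_{i-1}}e_{x^i}$. These matrices are Hermitian, square to the identity and anticommute pairwise. For complex $\zeta$ with $|\zeta|=1$, put
$$U_\zeta=\operatorname{diag}(\zeta^{h(x)}),\qquad A_\zeta=\frac1{\sqrt{|I|}}\,U_\zeta\Big(\sum_{i\in I}\gamma_i\Big)U_\zeta^{-1},\qquad A'=\frac1{\sqrt{|J|}}\sum_{j\in J}\gamma_j.$$
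Both $A_\zeta$ and $A'$ are Hermitian and square to the identity. Both exchange the spans of the even-weight and odd-weight points.

Suppose that every $G_x(h)$ has fewer than $\sqrt{|I||J|}$ edges between $I$ and $J$. The Hermitian matrix $Z_\zeta=A_\zeta A'+A'A_\zeta$ can have nonzero entries only at positions $(x^{\{i,j\}},x)$ with $i\in I$ and $j\in J$. By anticommutation, such an entry has modulus
$$\frac{\big|\zeta^{h(x^{\{i,j\}})-h(x^j)}-\zeta^{h(x^i)-h(x)}\big|}{\sqrt{|I||J|}}.$$
This is at most $2/\sqrt{|I||J|}$, and it is zero unless $ij\in G_x(h)$. All absolute column sums are therefore below $2$, so $\|Z_\zeta\|<2$. For every $s\in[0,1]$, the matrix
$$\big((1-s)A_\zeta+sA'\big)^2=\big((1-s)^2+s^2\big)\mathrm{Id}+s(1-s)Z_\zeta$$
is then positive definite.

Let $\Delta_s(\zeta)$ be the determinant of the even-to-odd block of $(1-s)A_\zeta+sA'$. It is continuous and never zero. Its winding number around $0$, as $\zeta$ traverses the unit circle, is thus independent of $s$. For $s=1$ the determinant is constant, so the winding number is $0$. For $s=0$,
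$$\Delta_0(\zeta)=\Delta_0(1)\,\zeta^{\sum_{x\text{ odd}}h(x)-\sum_{x\text{ even}}h(x)},$$
which has winding number $\pm\partial_{[n]}h\ne0$. This is a contradiction. ∎

### A.3. Proof of Theorem 4.1(a)

Call a function on a cube *tame* if all its local graphs have clique number at most $k$. Tameness is preserved by scaling and by fixing variables. Set
$$B=2^{k+1},\qquad R=B^{B(k+1)},\qquad L=(6R)^B.$$
By the standard multicolour Ramsey bound, a union of $B$ graphs of clique number at most $k$ has clique number at most $R$.

**Lemma A.2 (monotone walk).** *Let $h_1,\dots,h_b$, with $b\le B$, lie in the span of at most $B$ tame functions on a cube. Let $y$ be a point and $P$ a set of at least $L$ coordinates. Suppose that for each $a$, either $h_a(y)\ne0$, or $\partial_jh_a(y)\ne0$ for all $j\in P$. Then there are a nonempty $W\subseteq P$ and a $j\in W$ such that, for all $a$,*
$$h_a(y^W)\ne0\qquad\text{and}\qquad\partial_jh_a(y^W)=\partial_jh_a(y).$$

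*Proof.* Classify each $j\in P$ by the signs, in $\{-,0,+\}$, of the $b$ increments $h_a(y^j)-h_a(y)$. Some class $P_0$ has at least $L/3^B=(2R)^B$ elements. Put $y_0=y$.

Given $y_s$ and $P_s$, take the union of the local graphs of the tame functions at $y_s$, and restrict it to $P_s$. Its clique number is at most $R$. By Turán's theorem, some vertex $j_{s+1}\in P_s$ has degree at most $(1-1/R)|P_s|$. Let $P_{s+1}$ consist of the other vertices of $P_s$ that are not adjacent to it, and let $y_{s+1}=y_s^{j_{s+1}}$.

Since $|P_{s+1}|\ge|P_s|/R-1$, induction gives $|P_s|\ge(2R)^{B-s}$ for $s\le B$. The points $y_1,\dots,y_{B+1}$ are therefore all defined.

For $j\in P_{s+1}$ we have $\partial_j\partial_{j_{s+1}}h_a(y_s)=0$, so flipping $j_{s+1}$ does not change the increment of $h_a$ in direction $j$. By induction,
$$h_a(y_{s+1})-h_a(y_s)=h_a(y^{j_{s+1}})-h_a(y).\tag{5}$$
For fixed $a$, these increments all have the same sign. If that sign is zero, the hypothesis gives $h_a(y)\ne0$, and $h_a$ is a nonzero constant along the walk. Otherwise $h_a$ is strictly monotone along the walk.

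Each $h_a$ thus vanishes at no more than one of $y_1,\dots,y_{B+1}$. Choose $s\ge1$ at which none vanishes, and take $W=\{j_1,\dots,j_s\}$ and $j=j_s$. Equation (5) for the last step gives the claim about $\partial_j$. ∎

Call $(x,S)$ a *complete corner* of $h$, of size $|S|$, if $\partial_Uh(x)\ne0$ for every $U\subseteq S$, including $U=\emptyset$. Define
$$N_0=1,\qquad N_{r+1}=N_r+L^2(N_r+1)^{2L+4k}.$$

**Lemma A.3.** *Let $0\le r\le k+1$. If $h$ is a sum of $2^{k+1-r}$ tame functions and has full degree on at least $N_r$ variables, then it has a complete corner of size $r$.*

*Proof.* For $r=0$, take any point where $h\ne0$. Now assume the claim for some $r\le k$. Let $h$ be a sum of $2^{k-r}$ tame functions, with full degree on at least $N_{r+1}$ variables. Partition the variables into $I$ and $J$ with $|I|=N_r$, and write points as $(x,y)$.

*Step 1: many candidates.* The function $\partial_Ih$ has full degree on $\{0,1\}^J$. By (3), there is a point $y$ and there are at least
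$$\sqrt{|J|}\ge L(N_r+1)^{L+2k}$$
indices $j\in J$ with $\partial_j\partial_Ih(y)\ne0$. Call these indices *candidates*. For each candidate, $h_{(j)}=\partial_jh(\cdot,y)$ has full degree on $\{0,1\}^I$ and is a sum of $2^{k+1-r}$ tame functions. By induction it has a complete corner of size $r$.

*Step 2: few possible corners.* For each candidate, choose such a corner $(x,S)$ with as few ones in $x$ as possible. We claim that $x$ has fewer than $L$ ones outside $S$.

Hold $x_S$ fixed, and regard the $2^r$ functions $\partial_Uh_{(j)}$, $U\subseteq S$, as functions on $\{0,1\}^{I\setminus S}$. Fixing the variables of $S$ in all possible ways in each tame summand of $h_{(j)}$ gives $2^r\cdot2^{k+1-r}=B$ tame functions whose span contains them. All the $\partial_Uh_{(j)}$ are nonzero at $x$. If $x$ had $L$ ones outside $S$, Lemma A.2 applied to those coordinates would give a complete corner with fewer ones. This proves the claim.

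Hence $x$ has at most $L+k$ ones, and at most $(N_r+1)^{L+2k}$ pairs $(x,S)$ can occur. Some set $P$ of $L$ candidates shares a single pair $(x,S)$.

*Step 3: extending the corner.* For this pair, define $h_U=\partial_Uh(x,\cdot)$ on $\{0,1\}^J$, for $U\subseteq S$. These $2^r$ functions lie in the span of $2^r\cdot2^{k-r}\le B$ tame functions. For all $j\in P$ and $U\subseteq S$,
$$\partial_jh_U(y)=\partial_Uh_{(j)}(x)\ne0.$$
Lemma A.2 gives a point $y'$ and an index $j\in P$ with $h_U(y')\ne0$ and $\partial_jh_U(y')\ne0$ for all $U\subseteq S$. So $((x,y'),S\cup\{j\})$ is a complete corner of $h$ of size $r+1$. ∎

A complete corner of size $k+1$ gives a local clique on $k+1$ vertices. By Lemma A.3 with $r=k+1$, a tame function of full degree therefore has fewer than $N_{k+1}$ variables.

Finally, $N_{r+1}+1\le(N_r+1)^{9L}$ and $\log L=2^{O(k)}$. We may thus take
$$D(k)=N_{k+1}\le2^{(9L)^{k+1}}=2^{2^{2^{O(k)}}}.\qquad∎$$

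### A.4. Proof of Theorem 4.1(b)–(e)

**(b)** If $n\ge3$, fix $x_4,\dots,x_n$ so that $\partial_{123}h\ne0$. On this face, $\partial_{12}h$ is a nonconstant function of $x_3$ alone, so some choice of $x_3$ makes it nonzero. Likewise, choose $x_2$ with $\partial_{13}h\ne0$ and $x_1$ with $\partial_{23}h\ne0$. The local graph at the resulting point contains a triangle.

**(c)** Let $m=k^2+1$ and suppose $n>m$. Partition the variables into $I$ and $J$ with $|I|=m$. As in Step 1 above, there is a point $y$ and there are at least $\sqrt{n-m}$ indices $j\in J$ for which $\partial_jh(\cdot,y)$ has full degree on $\{0,1\}^I$. By (3), each such $j$ has at least $k+1$ neighbours in $I$ at some point $(x,y)$.

If $b$ of these indices share the same $x$, degeneracy gives $(k+1)b\le k(m+b)$, so $b\le km$. Hence $\sqrt{n-m}\le2^mkm$.

**(d)** For $n\ge2$, Theorem 4.2 with $|I|=1$ gives $\sqrt{n-1}\le k$.

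**(e)** If $n\ge2E+1$, Theorem 4.2 with $|I|=E$ gives a local graph with at least $\sqrt{E(E+1)}>E$ edges. ∎

### A.5. Proof of Proposition 4.3

Write $D=D(k)$. Fix a family of graphs $(H_y)_{y\in\{0,1\}^{D+1}}$ on $[D+1]$, each of clique number at most $k$. By Theorem 4.1(a), the functional $h\mapsto\partial_{[D+1]}h$ vanishes on the common kernel of the functionals $h\mapsto\partial_{ij}h(y)$ with $ij\notin H_y$. It is therefore a linear combination of them. There are finitely many such families, so every $(D+1)$-fold difference of $f$ has absolute value at most $C_k\eta$.

Given $x$, let $h$ be the restriction of $f$ to the box between $z$ and $x$, omitting coordinates where they agree. Then (4) reads $f(x)=\sum_c\partial_ch(0)$. Group the sets with $|c|>D$ by the set $S$ of their $D+1$ largest elements. Each group sums to $\partial_Sh(y)$, where $y_i=\mathbf 1[i<\min S]$. Truncating (4) to $|c|\le D$ thus changes $f(x)$ by at most $\binom d{D+1}C_k\eta$. ∎

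### A.6. Proof of Corollary 5.1

On $[q]^d$, the functions of order at most $D$ form a space of dimension $\sum_{r\le D}\binom dr(q-1)^r\le(dq)^D$. The first bound follows from (1).

On $[0,1]^d$, restrict $f$ to a uniform grid with $q$ points per axis. The restriction has order at most $D$, and discretisation adds at most $T/q$ to the regret. For $T\ge d^{D+1}$, take $q=\lceil(T/d^{D+1})^{1/(D+2)}\rceil$ in the first bound. For smaller $T$, the claim follows from $R_T\le T$.

If $\mathcal H$ has unbounded cliques, it contains every finite graph, so every function is admissible. Part 2 is then the standard lower bound for a Gaussian bandit with $q^d$ arms (Lattimore & Szepesvári, 2020, Chapter 15). ∎

### A.7. Proof of Theorem 5.2

The upper bound follows from Theorem 4.1(d) and (1). If $G(f)$ has maximum degree at most $k$, Lemma A.1 gives $\operatorname{ord}(f)\le k+1$, which proves the last assertion. We turn to the lower bound.

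**The base function.** Let $n=\lfloor d/(3\ell^2)\rfloor-1\ge2$. Form $\ell^2$ disjoint chains of $3(n+1)$ bits, arranged in $\ell$ rows of $\ell$ chains, and ignore any remaining bits. Impose the following constraints on each chain:

- The first bit is $1$ and the last bit is $0$.
- Bits $i$ and $i+1$ are equal when $3\nmid i$.
- Bit $i$ is at least bit $i+1$ when $3\mid i$.

The valid states of a chain are $1^{3a}0^{3(n+1-a)}$ for $a\in[n]$. There are thus $K$ valid configurations $x^{(v)}$, indexed by $v\in[n]^{\ell\times\ell}$. Let $V(x)\le2d$ count the violated constraints, and set
$$f_0=\tfrac12-\lambda V,\qquad\lambda=\tfrac1{4d}.$$
The global graph of $f_0$ has maximum degree at most $2$.

**The perturbations.** Fix $v$. In a chain whose entry of $v$ is $a$, read the six bits in triples $a$ and $a+1$. Concatenating these along a row gives a word of length $6\ell$. Let
$$\mathcal C=\{111000,\,111111,\,000000\}^\ell\setminus\{(111000)^\ell\}.$$
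Set $\phi_v(x)=1$ if no row's word lies in $\mathcal C$, and $\phi_v(x)=0$ otherwise. Then $\phi_v(x^{(w)})=\mathbf 1[v=w]$.

If $\phi_v(x)=0$, fix a row whose word lies in $\mathcal C$. Only flips of those $6\ell$ bits can change the value. If $\phi_v(x)=1$, at most one flip per row can change it, because distinct words of $\mathcal C$ are at distance at least $3$. So at most $6\ell$ first differences of $\phi_v$ are nonzero at any point.

An edge $ij\in G_x(\phi_v)$ requires $\partial_j\phi_v$ to be nonzero at $x$ or at $x^i$. The local degrees of $\phi_v$ are therefore at most $12\ell$. Put
$$f_v=f_0+\varepsilon\phi_v,\qquad\varepsilon=\tfrac14\sqrt{K/T}.$$
The assumption on $T$ gives $\sqrt{K/T}\le\lambda/K$. Hence $f_v$ takes values in $[0,1]$, and its local degrees are at most $12\ell+2\le k$. Under $f_v$, every query other than $x^{(v)}$ incurs regret at least $\varepsilon$.

**The information bound.** Fix an algorithm. If its expected regret on $f_0$ exceeds $\sqrt{KT}$, we are done. Otherwise, under $f_0$ it makes at most $\sqrt{KT}/\lambda\le T/K$ invalid queries in expectation.

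Let $M_v$ count the queries to $x^{(v)}$, and choose $v$ with $\mathbb E_0M_v\le T/K$. The functions $f_0$ and $f_v$ differ by at most $\varepsilon$, and only at $x^{(v)}$ and at invalid points. By the chain rule, the laws of the observations satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le\frac{\varepsilon^2}2\cdot\frac{2T}K=\frac1{16}.$$
Pinsker's inequality gives $\mathbb E_vM_v\le T/K+T/4\le3T/4$. The expected regret on $f_v$ is therefore at least $\varepsilon T/4=\sqrt{KT}/16$. ∎

### A.8. Proof of Theorem 5.3

Constants in this proof depend only on $k$ and $q$.

**The global graph is sparse.** A nonzero function of order at most $r$ is nonzero on at least a $q^{-r}$ fraction of its domain. To see this, take an inclusion-maximal $c$ with a nonzero term in (4), so that $|c|\le r$. Some alternating sum over the variables in $c$ is nonzero, and by maximality it does not depend on the other variables. For every setting of those variables, one of the $q^{|c|}$ completions therefore has a nonzero value.

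Now let $ij\in G(f)$, witnessed by values $x_i,x_j$ and moves to $a,b$. As a function of the other variables, the difference (2) is nonzero and has order at most $D-2$. For a uniform point $X$, it follows that
$$\Pr[ij\in G_X(f)]\ge q^{-2}q^{-(D-2)}=q^{-D}.$$
Each local graph has at most $k|U|$ edges inside any set $U$. Averaging shows that $G(f)$ has at most $kq^D|U|$ edges inside $U$, so it is $\kappa$-degenerate.

**The model class.** For a $\kappa$-degenerate graph $G$, let $V_G$ be the space of sums over its cliques. By Lemma A.1, $f\in V_{G(f)}$. Put $W_G=V_G+V_{G(f)}$.

Each such $G$ has an acyclic orientation with out-degrees at most $\kappa$. There are thus at most $d^{\kappa d}$ such graphs. Each has at most $1+2^\kappa d$ cliques, all of size at most $\kappa+1$.

Take an orthonormal basis of $L^2([q])$, under the uniform distribution, that contains the constant $1$. Form its tensor product basis. Then $W_G$ is spanned by at most $Cd$ of these products, each with at most $\kappa+1$ nonconstant factors. After enlarging $C$, their vector $\Phi_G$ satisfies $\|\Phi_G(x)\|^2\le Cd$ everywhere. In particular,
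$$\|h\|_\infty^2\le Cd\,\mathbb Eh(X)^2\qquad\text{for all }h\in W_G.\tag{6}$$

**Estimation.** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $p\times p$ matrices have norm at most $\Lambda$ and expected sum $T\cdot\mathrm{Id}$, then their sum has an eigenvalue below $T/2$ with probability at most $pe^{-T/(8\Lambda)}$.

Apply it to the matrices $\Phi_G(x_t)\Phi_G(x_t)^{\mathsf T}$, and take a union bound over $G$. For $T\ge C'd^2\log d$, with probability at least $1-e^{-T/(16Cd)}$,
$$\sum_{t\le T}h(x_t)^2\ge\frac T2\,\mathbb Eh(X)^2\qquad\text{for all }G\text{ and all }h\in W_G.\tag{7}$$
For smaller $T$, the claimed upper bound follows from $r_T\le1$.

Let $h=\hat f-f$, which lies in some $W_G$. Optimality of least squares gives $\sum_th(x_t)^2\le2\sum_t\xi_th(x_t)$, and hence
$$\sum_th(x_t)^2\le4\max_G\|\Pi_G\xi\|^2,$$
where $\Pi_G$ projects onto the evaluation vectors of $W_G$.

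Given the queries, each $\|\Pi_G\xi\|^2$ is chi-squared with at most $Cd$ degrees of freedom, so $\mathbb E\exp(\|\Pi_G\xi\|^2/4)\le2^{Cd/2}$. The expected maximum is therefore at most $2Cd+4\kappa d\log d$. Together with (6), this gives
$$\mathbb E\big[\|h\|_\infty^2\,\mathbf 1\{(7)\text{ holds}\}\big]=O(d^2\log d/T).$$
We have $r_T\le\min\{1,2\|h\|_\infty\}$, and (7) fails with probability $O(d/T)$. The upper bound follows.

**The lower bound.** This is Assouad's argument. Fix a surjection $\sigma:[q]\to\{\pm1\}$ and let $\varepsilon=\frac12\min\{1/d,1/\sqrt T\}$. For uniform $\theta\in\{\pm1\}^d$, take
$$f_\theta(x)=\tfrac12+\varepsilon\sum_i\theta_i\sigma(x_i).$$
Flipping one $\theta_i$ changes the law of the observations by KL divergence $2T\varepsilon^2\le1/2$, and hence by total variation at most $1/2$. So $\sigma(\hat x_i)\ne\theta_i$ with probability at least $1/4$. Each such error costs $2\varepsilon$, which gives $\mathbb Er_T\ge d\varepsilon/2$. ∎

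### A.9. Proof of Proposition 5.4

Maximum cut is NP-hard on graphs $H$ of maximum degree three (Yannakakis, 1978). By Vizing's theorem, a proper edge colouring of $H$ with four colours can be found in polynomial time. With $f_H$ from Example 3.1, set
$$f(x)=f_H(x)-4\sum_i\mathbf 1[x_i\notin\{0,7\}].$$
One-variable terms do not affect local graphs, so every $G_x(f)$ is a matching.

Replacing a value outside $\{0,7\}$ by $0$ gains $4$ and loses at most $3$. All maximisers therefore lie in $\{0,7\}^d$, where $f$ equals the size of the corresponding cut of $H$. ∎
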